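# The Optimal Manipulation Exponent of Two-Agent Experiments with Normal Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study experiments that select the better of two agents when each agent privately chooses the mean and variance of the normal outcomes on its $k$ units. Toulis, Parkes, Pfeffer and Zou used this model to show that an agent may sacrifice expected performance for a better chance of winning. We determine how far any fixed-size design can reduce this incentive when there is no interference.

Fix the allowed error probability and an upper bound on the variances. Let $k$ be $r$ times the number of units needed for non-strategic agents. As $k\to\infty$ with $r>1$ bounded away from one, the smallest possible gain from manipulation is $\exp\{-(1+o(1))kI(r)\}$, where $I$ is given explicitly through the inverse tangent integral. This exponent is at least $\pi$ times the guarantee obtained by truncating Stein's procedure on paired outcomes. The gain stays positive when the variances are confined to any interval of positive length. In that case we find the exponent as $k,r\to\infty$, and its leading constant is a complete elliptic integral.

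## 1 Introduction

An experiment that awards a prize is also a contest. Suppose a firm gives each of two advertising vendors $k$ customers and will hire the one that does better. The firm cares about expected profit, while each vendor cares about being hired. A vendor that expects to lose may therefore run a worse but more erratic campaign, and one that expects to win may run a worse but safer campaign.

Toulis, Parkes, Pfeffer and Zou [18] formalized this problem. They call a design *incentive-compatible* if maximizing expected performance is a dominant strategy, and they give sufficient conditions based on asymptotic normality. In their positive examples, the relevant variance is a function of the agents' performances. Their first example of a failure, Example 2(a), has normal outcomes whose mean and variance are chosen separately. They show that comparing sample means is then manipulable, and they give no remedy for that model. We ask how well the best possible design does there.

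The closest earlier results are classical. Dantzig [5] showed that no useful fixed-size test of a normal mean has power independent of the variance, and Dudewicz [6] proved an analogue for selection. Stein [17] achieved independence with a random, unbounded sample size. These results concern exact independence over all variances. They do not say how large the dependence must be when both the variances and the sample size are bounded.[^1]

[^1]: Risk-taking in tournaments is studied by Hvide [9], and approximate truthfulness in forecasting competitions by Frongillo et al. [7]. More recently, Kessler [10] examines how A/B test scores reward noise, and Qu et al. [14] study inference on a winner after hidden variance choices. Ramdas [15] elicits a normal mean whatever the variance, from agents whose reports do not affect the data.

### 1.1 Results

We consider two agents with independent normal outcomes of variance at most one. A design must select an agent that leads by $\Delta$ with probability at least $1-\delta$, where $\delta<1/2$ is fixed. Without incentives this takes $k_0=2z_\delta^2/\Delta^2$ units per agent, where $z_\delta=\Phi^{-1}(1-\delta)$. Put $r=k/k_0$. Let $\varepsilon^\star$ be the infimum, over all such designs, of the winning probability that an agent can gain by switching to an action with a lower mean.

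Our main result (Theorem 4.1) is that, as $k\to\infty$ with $r>1$ bounded away from one,
$$
\log(1/\varepsilon^\star)\sim k\int_0^q\arctan s\,ds,
\qquad\text{where}\qquad
\log r=\frac2\pi\int_0^q\frac{\arctan s}{s}\,ds .
$$
For fixed $\Delta$, this gives $\log(1/\varepsilon^\star)\sim\pi k^2\Delta^2/(4z_\delta^2)$. The lower bound on $\varepsilon^\star$ covers every randomized function of the outcomes, and an explicit design attains the exponent. We know of no earlier quantitative lower bound for this problem.

The answer differs from what large deviations suggest. A design cannot hide the variance once the sample variance exceeds $r$, so one might expect $\varepsilon^\star$ to be about the probability of that event. In fact its exponent is larger by a factor of at least $\pi/2$.

If the variances are known to lie in $[a,1]$ with $0<a<1$, then $\varepsilon^\star$ is still positive. As $k,r\to\infty$, its exponent is asymptotic to $K(a)kr$, where $K$ is the complete elliptic integral of the first kind (Theorem 5.1). Appendix A gives upper and lower bounds for more than two agents.

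## 2 Preliminaries

### 2.1 Treatment selection game

Each of two agents receives $k$ units. Agent $i$ has a private action set $\mathcal A_i\subseteq\mathbb R\times V$, where the set $V$ of possible variances is known. Under action $A_i=(\mu_i,v_i)$, its outcomes are i.i.d. $\mathcal N(\mu_i,v_i)$ and independent of the other agent's outcomes. The *performance* of the action is $\mu_i$, and the *natural action* maximizes performance over $\mathcal A_i$.

We scale outcomes so that the largest possible variance is one. Section 4 takes $V=(0,1]$, and Section 5 takes $V=[a,1]$.

### 2.2 Approximately incentive-compatible designs

**Definition 2.1.** A *design* is a measurable map $h=(h_1,h_2)$ from the $2k$ outcomes to probability vectors. Under the action profile $\mathbf A$, agent $i$ wins with probability $P_i(\mathbf A)=\mathbb E h_i$.

This includes every design that selects the agent with the highest score, whatever the score function.

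**Definition 2.2.** The *gain* of a design is
$$
\varepsilon=\sup\big\{P_i((\mu',v'),\mathbf A_{-i})-P_i((\mu,v),\mathbf A_{-i})\big\},
$$
where the supremum is over $i$, $\mathbf A_{-i}$, $\mu'<\mu$ and $v,v'\in V$. The design is *accurate* if $P_i(\mathbf A)\ge1-\delta$ whenever $\mu_i\ge\mu_j+\Delta$ for all $j\ne i$. We write $\varepsilon^\star$ for the infimum of the gain over accurate designs.

Thus the gain is at most $\varepsilon$ exactly when the natural action is $\varepsilon$-dominant for every action set. Sets of two actions suffice to test this.

Since $P_i$ is continuous in the means, a design with gain $\varepsilon$ satisfies
$$
|P_i((\mu,v'),\mathbf A_{-i})-P_i((\mu,v),\mathbf A_{-i})|\le\varepsilon\qquad(v,v'\in V). \tag{1}
$$

Suppose both agents use variance $v$. Let $p_+(v)$ and $p_-(v)$ be the values of $P_1$ at the means $(\Delta,0)$ and $(0,\Delta)$. They are defined for every $v>0$, feasible or not. The total variation distance between the two outcome distributions gives
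$$
p_+(v)-p_-(v)\le 2\Phi\big(z_\delta\sqrt{r/v}\big)-1,\qquad r=\frac{k\Delta^2}{2z_\delta^2}. \tag{2}
$$
Taking $v=1$ shows that accuracy requires $r\ge1$.

**Example 1(a) – Sample means.** Selecting the larger sample mean gives $P_1=\Phi(\sqrt k(\mu_1-\mu_2)/\sqrt{v_1+v_2})$. This design is accurate for all $r\ge1$. For $V=(0,1]$, its gain is $1/2$ at every sample size.

**Example 1(b) – Truncating Stein's procedure.** Stein's idea can be used with a fixed sample size, as in [4]. Pair the units and take differences, which have variance $v=v_1+v_2$. Form their mean $\bar D$, one contrast $D'\sim\mathcal N(0,v)$, and a variance estimate $\hat v$ from the other $k-2$ contrasts. For fixed $1<r'<r$, select agent 1 if
$$
\sqrt k\,\bar D+D'\sqrt{(2r'/\hat v-1)_+}>0 .
$$
Given $\hat v\le 2r'$, this statistic is normal with variance $2r'v/\hat v$, and the law of $v/\hat v$ does not depend on the actions. Hence $P_1$ is within $\Pr(\hat v>2r')$ of the $t_{k-2}$ distribution function at $\sqrt{k/(2r')}(\mu_1-\mu_2)$. The design is accurate for large $k$. By Chernoff's bound, its gain is at most $2e^{-(k-2)J(r')/2}$, where
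$$
J(x)=x-1-\log x .
$$
Letting $r'\uparrow r$ gives the exponent $J(r)/2$ per unit.

## 3 Theory of hidden variance

This section isolates the analytic problem behind our results. Define
$$
\lambda(q)=\int_0^q\arctan s\,ds,\qquad \ell(q)=\frac2\pi\int_0^q\frac{\arctan s}{s}\,ds .
$$
For $r>1$, let $q>0$ solve $\ell(q)=\log r$, and set $I(r)=\lambda(q)$.

**Proposition 3.1.** *We have $r-1\le q\le r$ and $\frac\pi2J(r)\le I(r)\le\frac\pi2 r$. For every $r_0>1$, the derivative $d\log I/d\log r$ is bounded on $[r_0,\infty)$.*

*Proof.* Differentiation gives $\ell(q)=\log q+\ell(1/q)$, so $q\le r$. For $q\le1$ we have $\ell(q)\le 2q/\pi\le\log(1+q)$, and the same identity extends the bound $\ell(q)\le\log(1+q)$ to $q>1$. Next,
$$
\frac{dI}{d\log r}=\frac{\pi q}2\ge\frac\pi2(r-1)=\frac\pi2\,\frac{dJ}{d\log r},
$$
while $\lambda(q)\le\pi q/2$. Finally, $d\log I/d\log r=\pi q/(2\lambda(q))$, which decreases because $\lambda$ is convex. ∎

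Let $T_M$ denote a gamma variable with shape $M$ and mean one. A sample variance with $2M$ degrees of freedom is distributed as $vT_M$. For each $\eta\in(0,1)$, fix a smooth probability density $\kappa$ supported on $[-\eta,0]$.

The first theorem says that a bounded statistic that ignores the feasible variances must also ignore some infeasible ones.

**Theorem 3.1 (Extrapolation).** *Let $|g|\le1$ be measurable, and put $w(v)=\mathbb E\,g(vT_M)$. For all $M\ge1$ and $r>1$,*
$$
\Big|\int w(re^y)\kappa(y)\,dy\Big|\le C\Big(e^{MI(r)}\sup_{0<v\le1}|w(v)|+M^{-1/2}\Big),
$$
*where $C$ depends only on $\eta$.*

The second theorem is a converse. A statistic can be switched off near $r$ so that its expectation barely changes at any feasible variance.

**Theorem 3.2 (Cutoff).** *Fix $\eta\in(0,1)$, $r_0>1$ and $B>0$. There is a constant $C$ such that, for all $M\ge\max(1,4B)$ and $r\ge r_0$, some measurable $\rho:(0,\infty)\to\mathbb R$ has the following properties.*

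1. *We have $-CM^{-1/2}\le\rho\le1+CM^{-1/2}$. Moreover, $|\rho(t)|\le CM^{-1/2}$ for $t\ge e^\eta r$, and $\rho(t)=0$ for $t>10r$.*
2. *For every $f(t)=\sum_jf_jt^j$ with $|f_j|\le(B/r)^j/j!$, and every $v\in(0,1]$,*
$$
\big|\mathbb E\big[f(vT_M)\,(1-\rho(vT_M))\big]\big|\le Ce^{-(1-\eta)MI(r)} .
$$

The indicator of $t\le r$ would give only the exponent $J(r)$, even for $f=1$. The function $\rho$ does better because $1-\rho$ takes both signs. Its small values below $r$ cancel most of the contribution from above $r$.

Both theorems are proved in Appendix B from one analytic function with prescribed boundary modulus. The first proof multiplies by this function, and the second divides by it. The device comes from Paley and Wiener [13] and from prediction theory [19]. For related sharp bounds on analytic continuation, see [8].

## 4 Optimal experiments without a variance floor

**Theorem 4.1.** *Consider two agents with $V=(0,1]$. Fix $\delta\in(0,1/2)$ and $r_0>1$. As $k\to\infty$,*
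$$
\log(1/\varepsilon^\star)=(1+o(1))\,k\,I(r),
$$
*uniformly over all $\Delta$ for which $r=k\Delta^2/(2z_\delta^2)\ge r_0$.*

The lower bound on the gain has a short explanation. By (1), a design with small gain behaves almost identically at all variances up to one. If the gain were too small, Theorem 3.1 would force the design to stay accurate, on average, at variances beyond $r$. This would contradict (2).

Since the theorem is uniform in $r$ and $I(r)\sim\pi r/2$, it also gives the quadratic exponent for fixed $\Delta$ stated in Section 1.1.

**Example 1(c).** By Proposition 3.1, the optimal exponent is always at least $\pi$ times the guarantee of Example 1(b). The ratio tends to $\pi$ as $r\to\infty$. It tends to $\pi^2/2$ as $r\downarrow1$, where $I(r)\sim\pi^2(r-1)^2/8$. Table 1 gives some values.

| $q$ | Sample size ratio $r$ | Example 1(b): $J(r)/2$ | Optimal: $I(r)$ |
|---|---|---|---|
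| 1/4 | 1.171 | 0.007 | 0.031 |
| 1/2 | 1.364 | 0.027 | 0.120 |
| 1 | 1.792 | 0.104 | 0.439 |
| 2 | 2.727 | 0.362 | 1.410 |
| 4 | 4.685 | 1.070 | 3.887 |

*Table 1: Manipulation exponents per unit.*

### 4.1 A design that attains the exponent

We choose a target winning probability that depends only on the means, and we estimate it without bias. The estimate can leave $[0,1]$ when the sample variances are large, so we switch it off there using Theorem 3.2.

Fix $\eta\in(0,1)$ with $r_0e^{-2\eta}>1$, and put $r'=re^{-\eta}$. Let $Z$ be standard normal. Let $W$ be independent of $Z$, with characteristic function $(1-|\xi|/\Omega)_+$. For $u\ge0$, define
$$
G_u(x)=\Pr(\sqrt u\,Z+W\le x)-\tfrac12 .
$$
Since $W\to0$ in probability as $\Omega\to\infty$, we can fix $\Omega$ and $\gamma\in(0,1)$, depending only on $\eta$ and $\delta$, such that
$$
(1-\gamma)\,G_1(z_\delta e^{\eta/2})>\tfrac12-\delta . \tag{3}
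$$

Let $\bar Y_i$ and $S_i$ be the sample mean and unbiased sample variance of agent $i$. Write $(x)_j=x(x+1)\cdots(x+j-1)$, and set
$$
X=\sqrt{\frac k{2r'}}\,(\bar Y_1-\bar Y_2),\qquad s_i=\frac{S_i}{2r'},\qquad m=\frac{k-1}2,\qquad b_j=\frac{m^j}{(m)_j}.
$$
The unbiased estimate is a series of the kind used by Neyman and Scott [12]:
$$
H=\sum_{j,l\ge0}b_jb_l\,\frac{(-s_1/2)^j(-s_2/2)^l}{j!\,l!}\,G_1^{(2j+2l)}(X). \tag{4}
$$
Take $\rho$ from Theorem 3.2 with $M=k-1$, $B=\Omega^2/2$, and $re^{-2\eta}$ in place of $r$. The design is
$$
h_1=\frac12+(1-\gamma)\,H\,\rho\Big(\frac{S_1+S_2}2\Big),\qquad h_2=1-h_1 . \tag{5}
$$
Appendix B shows that, for large $k$, these are probabilities and the design is accurate. Its exponent approaches the optimum as $\eta\downarrow0$.

## 5 Optimal experiments with a variance floor

An experimenter may know that no action removes all the noise. For $0<a<1$, let
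$$
K(a)=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-a^2x^2)}} .
$$

**Theorem 5.1.** *Consider two agents with $V=[a,1]$, where $0<a<1$. Fix $\delta\in(0,1/2)$.*

1. *For every $k$ and $\Delta$ with $r\ge1$, we have $\varepsilon^\star>0$.*
2. *As $\min(k,r)\to\infty$, we have $\log(1/\varepsilon^\star)=(1+o(1))\,K(a)\,k\,r$.*

As $a\downarrow0$, $K(a)$ tends to $\pi/2$, in agreement with Theorem 4.1. As $a\uparrow1$, it diverges only logarithmically.

**Example 1(d).** With a known variance, comparing sample means has zero gain. If the variance is known only to within one percent, no accurate design has zero gain. Moreover, $K(0.99)\approx3.36$. For large $k$ and $r$, this nearly complete knowledge therefore multiplies the exponent by only about $2.14$, compared with knowing just the upper bound.

## 6 Conclusion

When two agents choose the variance of their normal outcomes separately from the mean, no accurate fixed-size experiment is incentive-compatible for all action sets. With bounded variances, any fixed percentage of additional units makes the gain from manipulation exponentially small. We found the best exponent when only an upper bound on the variance is known, and its leading term for large $r$ when a lower bound is known too. In both cases the limit arises because incentive constraints at feasible variances also constrain the design at variances that no agent can choose.

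# Appendix

## A Extension to multiple agents

The definitions of Section 2 extend directly to $n$ agents. Put $c_-=z_\delta+\Phi^{-1}(1-1/n)$. Let $c_+$ be Bechhofer's constant [2], defined by $\Pr(Z_1+c_+>\max_{2\le j\le n}Z_j)=1-\delta$ for independent standard normals. The Neyman–Pearson lemma gives $c_-\le c_+$.

**Theorem A.1.** *Let $V=(0,1]$, and fix $n\ge2$, $\delta\in(0,1/2)$ and $r_0>1$. As $k\to\infty$, uniformly over $k\Delta^2/c_+^2\ge r_0$,*
$$
(1-o(1))\,\frac k2\,I\Big(\frac{k\Delta^2}{c_+^2}\Big)\le\log\frac1{\varepsilon^\star}\le(1+o(1))\,\frac k2\,I\Big(\frac{k\Delta^2}{c_-^2}\Big).
$$

Both $c_-$ and $c_+$ are asymptotic to $\sqrt{2\log n}$. By Proposition 3.1, the ratio of the two exponents therefore tends to one as $n\to\infty$.

## B Proofs

Write $\hat u(z)=\int e^{zy}u(y)\,dy$, and let $H^2$ be the Hardy space of the half-plane $\operatorname{Re}z>0$. The function $\hat\kappa$ lies in $H^2$, is bounded by one on that half-plane, and is a Schwartz function on the imaginary axis. We use four standard facts.

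* **(S1)** $H^2$ consists of the transforms $\hat u$ of functions $u\in L^2(-\infty,0]$. For $u\in L^2(\mathbb R)$, the Cauchy integral $\int u(s)(z-\mathrm is)^{-1}ds$ has $H^2$ norm at most an absolute constant times $\|u\|_2$. It is continuous up to the boundary if $u$ is Lipschitz with compact support [11, 13].
* **(S2)** If $\varphi(\xi)=\hat u(\mathrm i\xi)$, then $\|u\|_1\le\|\varphi\|_2+\|\varphi'\|_2$, by Cauchy–Schwarz and Plancherel.
* **(S3)** Fourier inversion gives $\int_{-\infty}^x\kappa=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}[e^{-\mathrm i\xi x}\hat\kappa(\mathrm i\xi)]\,d\xi/\xi$.
* **(S4)** A bounded function $u$ with spectrum in $[-\Omega,\Omega]$ satisfies Bernstein's inequality $\|u^{(j)}\|_\infty\le\Omega^j\|u\|_\infty$ [3].

### B.1 An auxiliary function

Let $\ell(q)=\log r$. For $\operatorname{Re}z>0$, define
$$
F(z)=\lambda(q)-\frac1\pi\int_{-q}^q\frac{\lambda(q)-\lambda(s)}{z-\mathrm is}\,ds .
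$$
Since $\lambda$ is even, (S1) shows that $F$ is bounded and continuous on the closed half-plane. Also $F(\bar z)=\overline{F(z)}$. The real part of the integral is a Poisson integral, so
$$
\operatorname{Re}F(\mathrm ix)=\min\{\lambda(x),\lambda(q)\},\qquad F(0)=0 . \tag{6}
$$
Bounding the integrand directly gives
$$
\operatorname{Re}F(z)\ge(1-\eta)\lambda(q)\qquad\text{for }|z|\ge(1+1/\eta)q . \tag{7}
$$
Differentiating and integrating by parts gives
$$
F'(z)=\frac1{\pi\mathrm i}\int_{-q}^q\frac{\arctan s}{z-\mathrm is}\,ds=\log r-zQ(z),\qquad Q(z)=\frac1\pi\int_{-q}^q\frac{\arctan s}{s}\,\frac{ds}{z-\mathrm is}. \tag{8}
$$
The function $(\arctan s)/s$ is in $L^2(\mathbb R)$, so $\|Q\|_{H^2}$ is bounded independently of $q$. This is the source of the uniformity in $r$. Passing to $L^2$ boundary values, $F$ is locally absolutely continuous on the imaginary axis, and $F'=\log r-zQ$ holds there almost everywhere.

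Now put
$$
L(z)=\mathbb E\,T_M^z=\frac{\Gamma(M+z)}{M^z\Gamma(M)},\qquad R(\xi)=r^{-\mathrm i\xi}\,L(\mathrm i\xi)\,e^{MF(\mathrm i\xi/M)} .
$$

**Lemma B.1.** *For $M\ge1$, we have $|R|\le1$ everywhere, and $|R(\xi)|\ge(1+|\xi|)^{-1}$ for $|\xi|\le Mq$. With an absolute constant $C$,*
$$
\Big\|\frac{R'(\xi)}{1+\xi^2}\Big\|_2\le CM^{-1/2},\qquad |R(\xi)-1|\le CM^{-1/2}|\xi|^{1/2}(1+\xi^2).
$$

*Proof.* The product formula for the gamma function gives
$$
-\log|L(\mathrm i\xi)|=\frac12\sum_{j\ge0}\log\Big(1+\frac{\xi^2}{(M+j)^2}\Big).
$$
The corresponding integral over $j\in[0,\infty)$ equals $M\lambda(\xi/M)$. The sum exceeds this integral by an amount between $0$ and $\frac12\log(1+\xi^2/M^2)$. With (6), this proves the bounds on $|R|$.

Let $\psi=\Gamma'/\Gamma$. By (8),
$$
R'(\xi)=\mathrm iR(\xi)\Big[\psi(M+\mathrm i\xi)-\log M-\frac{\mathrm i\xi}M\,Q(\mathrm i\xi/M)\Big].
$$
Since $|\psi(M)-\log M|\le1/M$ and $|\psi'(M+\mathrm i\xi)|\le2/M$, we have $|\psi(M+\mathrm i\xi)-\log M|\le(1+2|\xi|)/M$. The function $M^{-1}Q(\mathrm i\xi/M)$ has $L^2$ norm at most $CM^{-1/2}$. This proves the bound on $R'$. The last bound follows from $R(0)=1$ and Cauchy–Schwarz. ∎

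### B.2 Proof of Theorem 3.1

The function $\hat\kappa(z)e^{MF(z/M)}$ lies in $H^2$. By (S1), it equals $\hat\nu(z)$ for some $\nu$ supported on $(-\infty,0]$.

The shifted function $\nu(\cdot+\log r)$ has Fourier transform $\hat\kappa(\mathrm i\xi)r^{-\mathrm i\xi}e^{MF(\mathrm i\xi/M)}$. By (6) and (8), this transform and its derivative have $L^2$ norms at most $Ce^{MI(r)}$. Hence (S2) gives $\|\nu\|_1\le Ce^{MI(r)}$, and so
$$
\Big|\int w(e^y)\nu(y)\,dy\Big|\le Ce^{MI(r)}\sup_{v\le1}|w(v)| . \tag{9}
$$

Let $p$ be the density of $\log T_M$. The function $(\nu*p)(\cdot+\log r)-\kappa$ has Fourier transform $\hat\kappa(\mathrm i\xi)(R(\xi)-1)$. By Lemma B.1 and (S2), its $L^1$ norm is at most $CM^{-1/2}$. Also,
$$
\|\kappa*p-\kappa\|_1\le\|\kappa'\|_1\,\mathbb E|\log T_M|\le CM^{-1/2},
$$
because $\mathbb E\log^2T_M=\psi'(M)+(\psi(M)-\log M)^2\le3/M$. Therefore
$$
\int w(e^y)\nu(y)\,dy-\int w(re^y)\kappa(y)\,dy=\int g(re^y)\big[(\nu*p)(y+\log r)-(\kappa*p)(y)\big]dy
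$$
has absolute value at most $CM^{-1/2}$. Combining this with (9) completes the proof. ∎

### B.3 Proof of Theorem 3.2

Define
$$
\tilde\rho(t)=\frac12-\frac1\pi\int_0^{Mq}\operatorname{Im}\Big[(t/r)^{\mathrm i\xi}\,\frac{\hat\kappa(\mathrm i\xi)}{R(\xi)}\Big]\frac{d\xi}\xi,\qquad \rho(t)=\tilde\rho(t)\,\mathbf 1\{t\le10r\}.
$$

*Property 1.* Let $\rho_0(t)=\int_{-\infty}^{\log(r/t)}\kappa$. This function takes values in $[0,1]$ and vanishes for $t\ge e^\eta r$. By (S3) and Lemma B.1,
$$
|\tilde\rho(t)-\rho_0(t)|\le\int_0^{Mq}|\hat\kappa(\mathrm i\xi)|(1+\xi)|R(\xi)-1|\frac{d\xi}\xi+\int_{Mq}^\infty|\hat\kappa(\mathrm i\xi)|\frac{d\xi}\xi\le CM^{-1/2}.
$$
The last step uses that $q$ is bounded below in terms of $r_0$.

*Property 2.* Write $T=T_M$. For an integer $j\ge0$, put
$$
\Psi_j(z)=v^z\,\hat\kappa(z)\,e^{-MF(z/M)}\,(M+z)_j .
$$
We have $\mathbb E(vT)^{j+z}=v^{j+z}M^{-j}(M+z)_jL(z)$. The factor $L$ cancels against the one in $R$, which gives
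$$
\mathbb E[(vT)^j\tilde\rho(vT)]=\Big(\frac vM\Big)^j\Big\{\frac{\Psi_j(0)}2-\frac1{2\pi\mathrm i}\,\mathrm{p.v.}\!\int_{-\mathrm iMq}^{\mathrm iMq}\Psi_j(z)\frac{dz}z\Big\}.
$$
Fubini's theorem applies because the integrand defining $\tilde\rho(t)$ is $O(|\log(t/r)|+\xi^{-1/2})$ near zero.

Let $\mathcal C$ run from $-\mathrm iMq$ down the imaginary axis, around the right semicircle of radius $(1+1/\eta)Mq$, and down the axis to $\mathrm iMq$. By Cauchy's theorem with an indentation at zero, the principal value equals $\int_{\mathcal C}\Psi_j\,dz/z-\pi\mathrm i\Psi_j(0)$. Since $(v/M)^j\Psi_j(0)=\mathbb E(vT)^j$, we get
$$
\mathbb E\big[(vT)^j(1-\tilde\rho(vT))\big]=\Big(\frac vM\Big)^j\frac1{2\pi\mathrm i}\int_{\mathcal C}\Psi_j(z)\frac{dz}z .
$$
On $\mathcal C$ the following bounds hold:

* $|v^z\hat\kappa(z)|\le1$, because $v\le1$;
* $\operatorname{Re}F(z/M)\ge(1-\eta)I(r)$, by (6) and (7);
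* $|(M+z)_j|\le(3Mr/\eta)_j$, because $q\le r$.

The integral $\int_{\mathcal C}|dz|/|z|$ depends only on $\eta$. We may sum over $j$, since $\sum_j|f_j|(vT)^j\le e^{MT/4}$ is integrable. Thus
$$
\big|\mathbb E[f(vT)(1-\tilde\rho(vT))]\big|\le Ce^{-(1-\eta)MI(r)}\sum_j\Big(\frac B{Mr}\Big)^j\frac{(3Mr/\eta)_j}{j!}.
$$
The sum equals $(1-B/(Mr))^{-3Mr/\eta}$, which is at most $e^{6B/\eta}$.

It remains to replace $\tilde\rho$ by $\rho$. For any $D>0$,
$$
\mathbb E\big[e^{MT/4}\mathbf 1\{T>Dr\}\big]\le e^{-DMr/4}\,\mathbb Ee^{MT/2}=2^Me^{-DMr/4}. \tag{10}
$$
For $D=10$, this is at most $e^{-\pi Mr/2}\le e^{-MI(r)}$. Since $\tilde\rho$ is bounded, property 2 follows. ∎

### B.4 Proof of Theorem 4.1

*Lower bound on the gain.* Consider an accurate design with gain $\varepsilon$, and set
$$
w(v)=\tfrac12\big[p_+(v)-p_-(v)-p_+(1)+p_-(1)\big].
$$
With common variance $v$, the outcome vector is its mean plus $\sqrt{2kvT_k}$ times an independent uniform direction in $\mathbb R^{2k}$. Averaging over the direction gives $w(v)=\mathbb E\,g(vT_k)$ for some $|g|\le1$.

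Change the agents' variances one at a time, using (1) and $P_2=1-P_1$. This gives the first bound below. Accuracy and (2) give the second:
$$
|w(v)|\le2\varepsilon\quad(v\in V),\qquad w(v)\le-c\quad(v\ge e^\eta r), \tag{11}
$$
where $c=\Phi(z_\delta)-\Phi(z_\delta e^{-\eta/2})>0$.

Apply Theorem 3.1 with $M=k$ and $re^{2\eta}$ in place of $r$. It yields $c\le C(2\varepsilon e^{kI(re^{2\eta})}+k^{-1/2})$. For $k$ beyond a threshold that does not depend on $r$, we obtain
$$
\varepsilon\ge\frac c{4C}\,e^{-kI(re^{2\eta})}. \tag{12}
$$

*Upper bound on the gain.* We verify design (5) in three steps. All constants and thresholds are independent of $r$ and of the actions.

**Step 1: $H$ is unbiased.** By (S4), $|G_u^{(j)}|\le\Omega^j$. Also $\partial_uG_u=\frac12G_u''$, so Taylor's theorem in $u$ gives
$$
G_{u-s}=\sum_{j\ge0}\frac{(-s/2)^j}{j!}\,G_u^{(2j)}\qquad(0\le s\le u). \tag{13}
$$
Put $u_i=v_i/(2r')$, $u=u_1+u_2$ and $\theta=\sqrt{k/(2r')}(\mu_1-\mu_2)$. The variables $X,s_1,s_2$ are independent, with $X\sim\mathcal N(\theta,u)$ and $\mathbb E[b_js_i^j]=u_i^j$. The series (4) converges absolutely in expectation, and hence
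$$
\mathbb EH=\sum_{j\ge0}\frac{(-u/2)^j}{j!}\,G_{1+u}^{(2j)}(\theta)=G_1(\theta).
$$

**Step 2: $h_1$ is a probability.** Let $S=(S_1+S_2)/2=r'(s_1+s_2)$. We have $0<b_j\le1$, and $b_j\to1$ for each $j$ as $k\to\infty$.

If $S\le r'$, comparing (4) with (13) gives $H=G_{1-s_1-s_2}(X)+o(1)$, uniformly in the data. Thus $|H\rho(S)|\le\frac12+o(1)$.

If $r'<S\le10r'$, then $|H|\le e^{5\Omega^2}$ and $\rho(S)=o(1)$. For larger $S$ we have $\rho(S)=0$. Since $\gamma>0$ is fixed, $h_1\in[0,1]$ for all large $k$. On the null event $S=0$, set $h_1=1/2$.

**Step 3: the cutoff has little effect.** Write $S_i=v_iT^{(i)}$, where $T^{(1)},T^{(2)}$ are independent copies of $T_m$. Their average $T$ is distributed as $T_{k-1}$. It is independent of $X$ and of $\beta=T^{(1)}/(T^{(1)}+T^{(2)})$.

Condition on $X$ and $\beta$. Then $S=v_\beta T$, where $v_\beta=\beta v_1+(1-\beta)v_2\in V$. Moreover, $s_1$ and $s_2$ are fixed fractions of $S/r'$ that add up to $S/r'$. So $H$ is a power series in $S$ whose $j$th coefficient has absolute value at most $(B/r')^j/j!$. Theorem 3.2 applies, and with Step 1 it gives
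$$
\Big|P_1(\mathbf A)-\frac12-(1-\gamma)G_1(\theta)\Big|\le Ce^{-(1-\eta)(k-1)I(re^{-2\eta})}. \tag{14}
$$

The function $G_1$ is odd and increasing. Hence the gain is at most twice the right side of (14). A lead of at least $\Delta$ makes $|\theta|\ge z_\delta e^{\eta/2}$, so (3) gives accuracy for large $k$.

Finally, Proposition 3.1 gives $I(re^{\pm2\eta})=(1+O(\eta))I(r)$, uniformly for $r\ge r_0$. Letting $k\to\infty$ and then $\eta\downarrow0$ in (12) and (14) proves the theorem. ∎

### B.5 Proof of Theorem 5.1

Write $K=K(a)$. The elliptic integral
$$
\Theta(z)=\int_0^z\frac{dx}{\sqrt{(1-x^2)(1-a^2x^2)}}
$$
maps the first quadrant conformally onto a rectangle. It sends $0,1,1/a,\infty$ to the corners $0,K,K+\mathrm iK',\mathrm iK'$, for some $K'>0$ [1].

Extend $\omega=\operatorname{Re}\Theta$ by $\omega(\bar z)=\omega(z)$. Then $0\le\omega\le K$, and $\omega$ is continuous on the closed right half-plane and harmonic off the slit $[1,1/a]$. It equals $0$ on the imaginary axis and $K$ on the slit. Also, $\omega(z)\ge z$ on $[0,1]$.

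*Lower bound on the gain.* Take $w$ and $g$ from Section B.4, so that (11) holds. The function
$$
\Psi(\tau)=\frac{k^k}{\Gamma(k)}\int_0^\infty g(t)\,t^{k-1}e^{-k\tau t}\,dt
$$
is analytic for $\operatorname{Re}\tau>0$ and satisfies $|\Psi(\tau)|\le(\operatorname{Re}\tau)^{-k}$. For real $\tau$ it equals $\tau^{-k}w(1/\tau)$.

Put $v=e^\eta r$, and suppose that $2\varepsilon\le e^{-Kkx}$ for some $x>v$. Let $\sigma=1/x$. The function $z\mapsto\sigma^k\Psi(\sigma+(1-\sigma)z)$ has modulus at most one on the right half-plane. On the slit its modulus is at most $2\varepsilon$, because the argument of $\Psi$ stays in $[1,1/a]$. By the maximum principle for subharmonic functions that are bounded above [16], its modulus is at most $e^{-kx\omega(z)}$ everywhere.

Evaluate at $z=(1/v-\sigma)/(1-\sigma)\in(0,1)$, where $\omega(z)\ge1/v-\sigma$. This gives
$$
c\le|w(v)|\le(x/v)^ke^{-k(x/v-1)}=e^{-kJ(x/v)} .
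$$
Let $y_k>1$ solve $J(y_k)=k^{-1}\log(1/c)$. The last display is impossible when $x>vy_k$, so
$$
\varepsilon\ge\tfrac12\exp(-Kkre^\eta y_k).
$$
This proves part 1. Since $y_k\to1$ and $\eta$ is arbitrary, it also proves the lower bound in part 2.

*Upper bound on the gain.* We construct a replacement for the cutoff of Theorem 3.2, for integer $M$ and $\min(M,r)\to\infty$. Let $N$ be the largest multiple of $\pi/K'$ not exceeding $Mr$, and set
$$
U(z)=\frac{\cosh\big(N(K-\Theta(z))\big)}{\cosh(NK)} .
$$
This function is real on each of $[0,1]$, $[1,1/a]$ and $[1/a,\infty)$. By reflection, it is analytic on the whole right half-plane. It satisfies $U(0)=1$ and $|U|\le2e^{-N\omega}$. Define
$$
\tilde\rho(t)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big[e^{\mathrm i\xi Mt/N}\,U(\mathrm i\xi/N)\,\hat\kappa(\mathrm i\xi)\big]\frac{d\xi}\xi .
$$

On the imaginary axis, $\Theta(\mathrm iy)=\mathrm i\vartheta$ with $\vartheta$ real and $|\vartheta-y|\le|y|^3$. There $U(\mathrm iy)=\cos N\vartheta-\mathrm i\tanh(NK)\sin N\vartheta$, so
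$$
|U(\mathrm i\xi/N)-e^{-\mathrm i\xi}|\le|\xi|^3/N^2+(1-\tanh NK)\,|\xi| .
$$
By (S3), $\tilde\rho(t)$ is uniformly within $o(1)$ of $\int_{-\infty}^{1-Mt/N}\kappa$. The latter lies in $[0,1]$ and vanishes for $t\ge e^\eta r$.

Let $v\in[a,1]$ and $T=T_M$. For imaginary $z$,
$$
\mathbb E\big[(vT)^je^{MvTz}\big]=(v/M)^j(M)_j(1-vz)^{-M-j}.
$$
Take expectations as in Section B.3, and close the contour to the right. The integrand is $O(|z|^{-2})$ at infinity, and its only pole in the open half-plane is $1/v$. Therefore
$$
\big|\mathbb E[(vT)^j(1-\tilde\rho(vT))]\big|=\Big(\frac vM\Big)^j\frac{(M)_j}{2\pi}\,\Big|\oint_{|1-vz|=d}\frac{U(z)\,\hat\kappa(Nz)}{(1-vz)^{M+j}}\,\frac{dz}z\Big| .
$$
Choose $d\in(0,1/2]$, depending only on $a$ and $\eta$, so that $\omega\ge(1-\eta/2)K$ on all these circles. For $f$ as in Theorem 3.2, summing over $j$ gives
$$
\big|\mathbb E[f(vT)(1-\tilde\rho(vT))]\big|\le2d^{-M}\Big(1-\frac B{dMr}\Big)^{-M}e^{-(1-\eta/2)KN}.
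$$
For large $r$, this is at most $e^{-(1-\eta)KMr}$.

Finally, set $\rho(t)=\tilde\rho(t)\mathbf 1\{t\le Dr\}$ with $D=4K+4$. By (10), this adds an error $O(e^{-KMr})$. Thus the conclusions of Theorem 3.2 hold for $v\in[a,1]$, with $o(1)$, $D$ and $Kr$ in place of $CM^{-1/2}$, $10$ and $I(r)$.

Use this cutoff in design (5). Steps 1–3 of Section B.4 apply with the same substitutions, since $v_\beta\in[a,1]$. They give an accurate design with gain at most $C\exp\{-(1-\eta)K(k-1)re^{-2\eta}\}$. Letting $\eta\downarrow0$ completes the proof. ∎

### B.6 Proof of Theorem A.1

*Lower bound on the gain.* Put $r=k\Delta^2/c_-^2$. When all agents play $(0,1)$, some agent wins with probability at most $1/n$. Keep the other agents at $(0,1)$. Let $p_0(v)$ and $p_1(v)$ be this agent's winning probabilities under $(0,v)$ and $(\Delta,v)$. Each has the form $\mathbb E\,g(vT_{k/2})$ with $0\le g\le1$.

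Suppose that $\varepsilon\exp\{\frac k2I(re^{2\eta})\}\to0$ along a sequence of accurate designs with $k\to\infty$. Let $\bar p_j=\int p_j(re^{2\eta+y})\kappa(y)\,dy$. By (1) and Theorem 3.1 applied to $p_j(v)-p_j(1)$,
$$
\bar p_0\le1/n+o(1),\qquad \bar p_1\ge1-\delta-o(1).
$$
For $v\ge re^\eta$, the Neyman–Pearson lemma gives
$$
p_1(v)\le\Phi\big(\Phi^{-1}(p_0(v))+c_-e^{-\eta/2}\big).
$$
The right side is continuous, increasing and concave in $p_0(v)$. Jensen's inequality then yields $z_\delta\le\Phi^{-1}(1/n)+c_-e^{-\eta/2}$ in the limit, which contradicts the definition of $c_-$. Hence $\varepsilon^\star\ge c'\exp\{-\frac k2I(re^{2\eta})\}$ for large $k$, with $c'>0$ independent of $r$.

*Upper bound on the gain.* Put $r=k\Delta^2/c_+^2$, $r'=re^{-\eta}$, $X_l=\sqrt{k/r'}\,\bar Y_l$ and $s_l=S_l/r'$. With independent copies of $Z$ and $W$, define
$$
G_{i,\mathbf u}(\mathbf x)=\Pr\big(i\text{ maximizes }x_l+\sqrt{u_l}Z_l+W_l\text{ over }l\big)-1/n .
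$$
Choose $\Omega$ and $\gamma$ so that $1/n+(1-\gamma)G_{i,\mathbf 1}(\mathbf x)>1-\delta$ whenever $x_i$ leads by at least $c_+e^{\eta/2}$. Take $\rho$ from Theorem 3.2 with $M=m$, $B=\Omega^2/2$, and $re^{-2\eta}$ in place of $r$. Set
$$
H_i=\sum_{\mathbf j\ge\mathbf 0}\Big(\prod_l\frac{b_{j_l}(-s_l/2)^{j_l}}{j_l!}\Big)\partial^{2\mathbf j}G_{i,\mathbf 1}(\mathbf X),\qquad h_i=\frac1n+(1-\gamma)H_i\prod_l\rho(S_l).
$$

Fact (S4) and identity (13) hold in each coordinate. As in Step 1, $\mathbb EH_i=G_{i,\mathbf 1}(\sqrt{k/r'}\,\boldsymbol\mu)$, which is increasing in $\mu_i$ and free of the variances.

The $h_i$ sum to one. If all $s_l\le1$, then $H_i$ is bounded and at least $-1/n-o(1)$, while the product of cutoffs lies in $[-o(1),1+o(1)]$. Otherwise $H_i\prod_l\rho(S_l)=o(1)$. So $h_i\ge0$ for large $k$.

Now expand
$$
1-\prod_l\rho(S_l)=\sum_l(1-\rho(S_l))\prod_{l'<l}\rho(S_{l'}).
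$$
In the $l$th term, condition on $\mathbf X$ and on the other sample variances. Then $H_i$ is a power series in $S_l$ whose $j$th coefficient has absolute value at most $\exp(B\sum_{l'\ne l}s_{l'})\,(B/r')^j/j!$. The exponential factor has bounded expectation. Theorem 3.2 therefore gives
$$
\big|P_i-1/n-(1-\gamma)\mathbb EH_i\big|\le Ce^{-(1-\eta)mI(re^{-2\eta})}.
$$
The design is thus accurate for large $k$, and its gain is at most twice this bound. Letting $\eta\downarrow0$ in both bounds and using Proposition 3.1 proves the theorem. ∎

## C Remarks on variance stabilization

The transformations in [18] use a known relation between an action's mean and its variance. No such relation exists in our model, so our lower bounds do not conflict with the examples there. Design (5) stabilizes the variance in a different way. It estimates the noise already present and, in effect, adds enough to reach a fixed total. The ratio $r$ determines how large that total can be without losing accuracy. Theorem 4.1 shows that, with the right cutoff, no other use of the outcomes achieves a better exponent.

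## D Discussion

Our results assume normal outcomes, no interference, equal and fixed sample sizes, and a winner chosen from the outcomes alone. They do not cover designs that sample sequentially or ask the agents for reports. The exponents are asymptotic with $\delta$ fixed, and we have not estimated how large $k$ must be for design (5) to be valid.

Two cases of the model remain open. One is the exact exponent for a fixed number $n\ge3$ of agents. The other is the exact exponent for variances in $[a,1]$ when $r$ stays bounded.
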